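\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,algorithm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\av}{\overline{\theta}}

\begin{document}
\begin{frontmatter}

\title{\bf A Short Proof of the Rate Bound for the Regularized Dual Gradient Algorithm over Time-Varying Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the push-sum algorithm of Gu, Wu and Li for minimizing a sum of private costs under coupling equality constraints. Their main theorem bounds the objective excess after $T$ iterations by an explicit quantity of order $\ln T/T$. We give a short proof of this theorem, including the boundedness of the multipliers, which uses no property of the dual function and imports no result on push-sum. The proof needs only convex costs, allows a wider range of stepsizes, and gives the order $1/T$ with a bound that never exceeds the original one. Finally, a two-agent example shows that their accompanying bound on the constraint violation is false, and we prove a corrected version.
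\end{abstract}

\begin{keyword}
Convex optimization \sep Push-sum \sep Dual decomposition \sep Regularization \sep Convergence rate.
\end{keyword}
\end{frontmatter}

\section{Introduction}

Many resource allocation problems ask a network of agents to minimize a sum of private costs while meeting a shared constraint. When the links are directed, doubly stochastic weights may be unavailable, and the usual substitute is the push-sum protocol \cite{KDG}. Nedi\'c and Olshevsky analyzed push-sum gradient methods for unconstrained problems over time-varying digraphs. They obtained the rate $O(\ln T/\sqrt T)$ for convex costs \cite{NO1} and $O(\ln T/T)$ for strongly convex costs \cite{NO2}. Lin and Liu \cite{LL} later obtained such rates without the logarithms.

For constrained problems one must also control the multipliers. This can be done by adding a quadratic regularizer to the Lagrangian \cite{MJY,YHX,KL,LYX}. Gu, Wu and Li \cite{GWL} combined this device with push-sum and dual decomposition. They showed that the multipliers stay bounded \cite[Theorem 1]{GWL} and deduced their main result, an explicit $O(\ln T/T)$ upper bound on the objective excess \cite[Theorem 2]{GWL}.

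Their proof is the only one we know of. It uses the Lipschitz continuity of the dual gradient, a level-set lemma for strongly concave functions whose proof is omitted, a saddle-point inequality, and the perturbed push-sum theory of \cite{NO1,NO2}. In this paper we keep its outline, namely boundedness, tracking and a weighted sum, and replace those tools by three identities.
\begin{itemize}
\item The local update is an affine combination of the multiplier and a bounded vector, see (\ref{affine}). One induction then bounds the multipliers.
\item Each coefficient of the tracking error is a matrix entry minus a weighted mean of its row, see (\ref{row}). No limit of matrix products is needed.
\item Comparing a local minimizer with the optimum leaves a single inner product as the error, see (\ref{local}). No dual function or saddle-point lemma is needed.
\end{itemize}
The only other ingredient is the classical contraction of stochastic matrices, which we also prove.

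The contribution has two parts. The first is this proof, which also removes the strong convexity assumption and the logarithm. The second is a correction: the claim in \cite[Theorem 3]{GWL} that the constraint violation tends to zero is false, and we give a valid bound in its place.

Several ideas are borrowed. The contraction argument goes back to Doeblin, see \cite{Sen}. Bounding multipliers directly through the regularizer appears in \cite{KL}, and an induction with a bound proportional to the push-sum weight appears in \cite[Lemma 3]{LYX}, for a different algorithm. The estimate in Lemma \ref{track} is due to \cite{NO1,NO2}, and our derivation shortens computations in \cite[Lemma 1]{NO1} and \cite[Proposition 1]{LL}. Telescoping with weights $t(t-1)$ comes from \cite{LSB,NL} and is also used in \cite{NO2,GWL}. The choice of multiplier that produces a squared violation follows \cite{MJY,GWL}.

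Section \ref{s2} sets up the problem, Section \ref{s3} states the algorithm and the theorems, and Section \ref{s4} proves them. The counterexample is in Section \ref{s5}, and Section \ref{s6} concludes.

Notation: $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_1$ the $\ell_1$ norm. Agent indices $i,j,k$ range over $1,\dots,m$. A weighted mean is a convex combination, and $\mathbf 1$ is the all-ones vector.

\section{Distributed problem with coupling equality constraints}\label{s2}

\subsection{The multi-agent problem}

A network of $m\ge2$ agents is to solve
\begin{equation}\label{prob}
\min_{\bx_i\in \mathbf X_i}\ F(\bx):=\sum_i f_i(\bx_i)
\qquad\text{s.t.}\qquad
\br(\bx):=\sum_i(A_i\bx_i-\mathbf b_i)=0,
\end{equation}
where $\mathbf X_i\subseteq\mathbb R^{n_i}$, $A_i\in\mathbb R^{p\times n_i}$ and $\mathbf b_i\in\mathbb R^p$. Agent $i$ has a parameter $\gamma_i>0$ and works with the regularized Lagrangian
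\[
\mathcal L_i(\bx_i,\lambda)=f_i(\bx_i)+\lambda^\top(A_i\bx_i-\mathbf b_i)-\frac{\gamma_i}{2}\|\lambda\|^2 .
\]
We write $\gamma=\sum_i\gamma_i$ and $\mathbf X=\mathbf X_1\times\dots\times\mathbf X_m$.

\subsection{Assumptions}

\begin{assumption}\label{A1}
Each $f_i:\mathbb R^{n_i}\to\mathbb R$ is convex, each $\mathbf X_i$ is convex and compact, and (\ref{prob}) has an optimal solution $\bx^*$.
\end{assumption}

Fix constants $G_i>0$ with $\|A_i\bx_i-\mathbf b_i\|\le G_i$ on $\mathbf X_i$.

At time $t\ge0$ the agents communicate along a digraph $\mathcal G[t]$ that contains all self-loops. Let $d_j[t]$ be the out-degree of $j$. Put $W[t]_{ij}=1/d_j[t]$ if $j\to i$ is an edge, and $W[t]_{ij}=0$ otherwise. Thus $W[t]$ is column stochastic, its diagonal is positive, and its nonzero entries are at least $1/m$.

\begin{assumption}\label{A2}
For some integer $B\ge1$, the union of the graphs $\mathcal G[t]$ over each block $lB\le t<(l+1)B$, $l=0,1,\dots$, is strongly connected.
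\end{assumption}

For $t\ge s\ge0$ let $P[t,s]=W[t]\cdots W[s]$. The push-sum weights are $\rho[0]=\mathbf 1$ and $\rho[t+1]=W[t]\rho[t]$, so $\sum_i\rho_i[t]=m$. Throughout, $\delta>0$ and $\eta\in(0,1)$ are \emph{any} constants such that
\begin{equation}\label{mix}
\rho_i[t]\ge\delta,\qquad |P[t,s]_{ij}-P[t,s]_{ik}|\le 8\eta^{t-s}
\qquad\text{for all } i,j,k \text{ and } t\ge s\ge0 .
\end{equation}
Lemma \ref{net} shows that one can always take
\begin{equation}\label{worst}
\delta=m^{-mB},\qquad \eta=(1-m^{-mB})^{1/(mB)},
\end{equation}
which are the bounds stated in \cite{GWL}. Sharper values for particular graph sequences are covered too. Indeed, the constants of \cite{GWL} originate in \cite[Corollary 2]{NO1}, where $\rho_i[t]\ge\delta$ and all entries in a row of $P[t,s]$ lie within $4\eta^{t-s}$ of a common number. Any such pair satisfies (\ref{mix}).

\section{Algorithm and main results}\label{s3}

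\subsection{The regularized dual gradient algorithm}

Algorithm \ref{alg} is the method of \cite{GWL}. If a local minimizer is not unique, any one may be chosen.

\begin{algorithm}[H]
\caption{DRDGA of Gu, Wu and Li}\label{alg}
Choose $\theta_i[0]\in\mathbb R^p$ and stepsizes $\beta[t]>0$, and let $\rho_i[0]=1$. For $t=1,2,\dots$, agent $i$ computes
\begin{align*}
\bu_i[t]&=\textstyle\sum_j W[t-1]_{ij}\,\theta_j[t-1], &
\rho_i[t]&=\textstyle\sum_j W[t-1]_{ij}\,\rho_j[t-1],\\
\lambda_i[t]&=\bu_i[t]/\rho_i[t], &
\bx_i[t]&\in\textstyle\arg\min_{\bx_i\in\mathbf X_i}\mathcal L_i(\bx_i,\lambda_i[t]),\\
\bg_i[t]&=A_i\bx_i[t]-\mathbf b_i-\gamma_i\lambda_i[t], &
\theta_i[t]&=\bu_i[t]+\beta[t]\,\bg_i[t].
\end{align*}
\end{algorithm}

The output after $T\ge2$ iterations and the network average are
\[
\widehat\bx[T]=\frac{2}{T(T-1)}\sum_{t=1}^{T-1}t\,\bx[t+1],
\qquad
\av[t]=\frac1m\sum_i\theta_i[t].
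\]
Since $W[t]$ is column stochastic,
\begin{equation}\label{avg}
\av[t]=\sum_i\frac{\rho_i[t+1]}{m}\,\lambda_i[t+1],
\qquad
\av[t+1]=\av[t]+\frac{\beta[t+1]}{m}\sum_i\bg_i[t+1].
\end{equation}

\subsection{Statement of main results}

The first theorem bounds the multipliers.

\begin{theorem}\label{th1}
Under Assumptions \ref{A1} and \ref{A2}, if $\beta[t]\to0$, then $\sup_{i,t}\|\lambda_i[t]\|<\infty$.
\end{theorem}

Let $D$ be any upper bound for this supremum, and put
\[
M_i=G_i+\gamma_iD,\qquad M=\sum_iM_i,\qquad \Theta=\sum_i\|\theta_i[0]\|.
\]
Then $\|\bg_i[t]\|\le M_i$, and $\|\av[t]\|\le D$ by (\ref{avg}). The main theorem is the following.

\begin{theorem}[Objective bound]\label{th2}
Under Assumptions \ref{A1} and \ref{A2}, let $\beta[t]=q/t$ with $q\gamma/m\ge1$. Then, for every $T\ge2$,
\[
F(\widehat\bx[T])-F(\bx^*)\le E_T:=\frac{32M\,(\eta\Theta+qM\ell_T)}{T\delta(1-\eta)}+\frac{qM^2}{mT},
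\]
where $\ell_T=\min\{1+\ln T,\ 1/(1-\eta)\}$.
\end{theorem}

In particular $E_T=O(1/T)$. To recover the original statement, let $B'=\sqrt p\,\max_iM_i$; in \cite{GWL} the letter $B$ denotes both this number and the block length. We have $\Theta\le\sum_i\|\theta_i[0]\|_1$, $M\le mB'$ and $M^2\le m\sum_iM_i^2$. Hence
\[
E_T\le\frac{32}{T\delta}\sum_iM_i\left(\frac{\eta}{1-\eta}\sum_j\|\theta_j[0]\|_1+\frac{qmB'}{1-\eta}(1+\ln T)\right)+\frac qT\sum_iM_i^2 .
\]
The right side is exactly the bound of \cite[Theorem 2]{GWL}, which is stated there for strongly convex $f_i$ and $q\gamma/m\ge4$.\footnote{For $T=1$, \cite{GWL} sets $\widehat\bx[1]=\bx[0]$, which the algorithm does not define. If each $\widehat\bx_i[1]$ minimizes $\mathcal L_i(\cdot,\lambda_i)$ over $\mathbf X_i$ for some $\|\lambda_i\|\le D$, as $\bx_i[1]$ does, the bound holds for $T=1$ too. Indeed, with $G=\sum_iG_i$, the excess is at most $2DG\le(G+\gamma D)^2/\gamma\le qM^2/m$.}

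Like the original, this inequality is one-sided. The point $\widehat\bx[T]$ may be infeasible, and its cost may stay below $F(\bx^*)$. The next theorem, which is not needed for Theorem \ref{th2}, bounds the infeasibility.

\begin{theorem}[Constraint violation]\label{th3}
In the setting of Theorem \ref{th2}, let $q\gamma/m\ge2$. Then
\begin{equation}\label{pen}
F(\widehat\bx[T])-F(\bx^*)+\frac{1}{2\gamma}\|\br(\widehat\bx[T])\|^2\le\frac32E_T .
\end{equation}
If moreover $\lambda^*$ is a Lagrange multiplier, that is, $F(\bx)+\lambda^{*\top}\br(\bx)\ge F(\bx^*)$ on $\mathbf X$, then
\[
\|\br(\widehat\bx[T])\|\le2\gamma\|\lambda^*\|+\sqrt{3\gamma E_T}.
\]
\end{theorem}

A term that does not decay with $T$ also occurs in \cite[Theorem 3]{KL}. Section \ref{s5} shows that it is unavoidable here.

\section{Proof of main results}\label{s4}

We begin with the standard fact about the network.

\begin{lemma}\label{net}
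Under Assumption \ref{A2}, the constants (\ref{worst}) satisfy (\ref{mix}).
\end{lemma}

\noindent{\bf Proof.}
Let $N=mB$. Any $N$ consecutive times contain $m-1$ full blocks. The set of agents reached from a given agent never shrinks, because of the self-loops, and it grows during each full block until it contains everyone. So every product of $N$ consecutive matrices $W[t]$ has all entries at least $m^{-N}=\delta$. This gives $\rho_i[t]\ge m\delta$ for $t\ge N$, while $\rho_i[t]\ge m^{-t}\ge\delta$ for $t<N$.

Call $\max_jv_j-\min_jv_j$ the spread of a row vector $\mathbf v$. Right multiplication by a column stochastic matrix replaces each entry by a weighted mean of the entries, so the spread does not increase. If all entries of the matrix are at least $\delta$, each new entry is $\delta v_1$ plus $1-\delta$ times a weighted mean, so the spread is multiplied by at most $1-\delta=\eta^N$. Starting from the $i$th unit row vector, we find that row $i$ of $P[t,s]$ has spread at most
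\[
\eta^{N\lfloor(t-s+1)/N\rfloor}\le\frac{\eta^{t-s}}{1-\delta}\le2\eta^{t-s}.
\]
This proves (\ref{mix}). \qed

\medskip
\noindent{\bf Proof of Theorem \ref{th1}.}
Suppose that $R\ge\max_jG_j/\gamma_j$ and $\|\theta_j[t-1]\|\le R\rho_j[t-1]$ for all $j$. As $W[t-1]$ is nonnegative, $\|\bu_i[t]\|\le R\rho_i[t]$, that is, $\|\lambda_i[t]\|\le R$. With $a=\gamma_i\beta[t]/\rho_i[t]$, the local update reads
\begin{equation}\label{affine}
\frac{\theta_i[t]}{\rho_i[t]}=(1-a)\,\lambda_i[t]+a\,\frac{A_i\bx_i[t]-\mathbf b_i}{\gamma_i}.
\end{equation}
This vector has norm at most $(|1-a|+a)R\le c_tR$, where $c_t=\max\{1,\,2\gamma\beta[t]/\delta-1\}$. So the hypothesis passes from $t-1$ to $t$ with $c_tR$ in place of $R$. By induction,
\[
\sup_{i,t}\|\lambda_i[t]\|\le\max_j\max\Big\{\|\theta_j[0]\|,\frac{G_j}{\gamma_j}\Big\}\prod_{t\ge1}c_t .
\]
Since $\beta[t]\to0$, all but finitely many factors equal $1$. \qed

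\medskip
From now on $\beta[t]=q/t$. The next lemma shows that the multipliers track the network average.

\begin{lemma}\label{track}
For all $i$ and $t\ge1$,
\[
\|\lambda_i[t+1]-\av[t]\|\le\Delta_t:=\frac8\delta\Big(\eta^t\Theta+qM\sum_{s=1}^t\frac{\eta^{t-s}}{s}\Big).
\]
\end{lemma}

\noindent{\bf Proof.}
Let $\be_j[0]=\theta_j[0]$, and $\be_j[s]=\beta[s]\bg_j[s]$ for $s\ge1$. Unrolling the updates gives $\bu_i[t+1]=\sum_{s=0}^t\sum_jP[t,s]_{ij}\be_j[s]$ and $m\av[t]=\sum_{s=0}^t\sum_j\be_j[s]$. Therefore
\begin{equation}\label{row}
\lambda_i[t+1]-\av[t]=\frac{1}{\rho_i[t+1]}\sum_{s=0}^t\sum_j\Big(P[t,s]_{ij}-\frac{\rho_i[t+1]}{m}\Big)\be_j[s].
\end{equation}
For each $s$, the number $\rho_i[t+1]/m=\sum_kP[t,s]_{ik}\,\rho_k[s]/m$ is a weighted mean of row $i$ of $P[t,s]$. By (\ref{mix}), the bracket is at most $8\eta^{t-s}$ in absolute value, and $\rho_i[t+1]\ge\delta$. Finally, $\sum_j\|\be_j[s]\|$ equals $\Theta$ for $s=0$ and is at most $qM/s$ for $s\ge1$. \qed

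\medskip
\noindent{\bf Proof of Theorem \ref{th2}.}
Fix $t\ge1$ and let $\bz=\av[t]$. Write $\bx_i,\lambda_i,\bg_i$ for the iterates at time $t+1$, and put $\bg=\sum_i\bg_i$. Since $\bx_i$ minimizes $\mathcal L_i(\cdot,\lambda_i)$,
\[
f_i(\bx_i)-f_i(\bx_i^*)\le\lambda_i^\top A_i(\bx_i^*-\bx_i).
\]
Add $\bz^\top(\bg_i+\gamma_i\bz-A_i\bx_i^*+\mathbf b_i)$ to both sides. By the definition of $\bg_i$, the right side becomes
\begin{equation}\label{local}
(\lambda_i-\bz)^\top\big(A_i(\bx_i^*-\bx_i)-\gamma_i\bz\big),
\end{equation}
which is at most $(2G_i+\gamma_iD)\Delta_t\le2M_i\Delta_t$. Summing over $i$ and using $\br(\bx^*)=0$, we get
\begin{equation}\label{key}
F(\bx[t+1])-F(\bx^*)+\bz^\top\bg+\gamma\|\bz\|^2\le2M\Delta_t .
\end{equation}

Let $V_t=\frac{m}{2q}\,t(t-1)\|\av[t]\|^2$. By (\ref{avg}), $\av[t+1]=\bz+\frac{q}{m(t+1)}\bg$, and expanding the square gives
\begin{equation}\label{pot}
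V_{t+1}-V_t=t\Big(\bz^\top\bg+\frac mq\|\bz\|^2\Big)+\frac{qt\,\|\bg\|^2}{2m(t+1)}.
\end{equation}
As $m/q\le\gamma$ and $\|\bg\|\le M$, relations (\ref{key}) and (\ref{pot}) yield
\[
t\big(F(\bx[t+1])-F(\bx^*)\big)+V_{t+1}-V_t\le2Mt\Delta_t+\frac{qM^2}{2m}.
\]
Sum over $1\le t\le T-1$. Since $V_1=0\le V_T$ and $F$ is convex,
\begin{equation}\label{sum}
F(\widehat\bx[T])-F(\bx^*)\le\frac{4M}{T(T-1)}\sum_{t=1}^{T-1}t\Delta_t+\frac{qM^2}{mT}.
\end{equation}
It remains to insert
\[
\sum_{t=1}^{T-1}t\eta^t\le\frac{(T-1)\eta}{1-\eta},
\qquad
\sum_{t=1}^{T-1}\sum_{s=1}^t\frac ts\,\eta^{t-s}\le\frac{(T-1)\ell_T}{1-\eta}.
\]
The bound $t\le T-1$ gives the first inequality. On summing over $t$ first, it also gives the second with $1+\ln T$ in place of $\ell_T$. The bound $t/s\le t-s+1$ gives the second with $1/(1-\eta)$, because $\sum_{n\ge0}(n+1)\eta^n=(1-\eta)^{-2}$. So the right side of (\ref{sum}) is at most $E_T$. \qed

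\medskip
\noindent{\bf Proof of Theorem \ref{th3}.}
Fix $T$ and let $\mu=\br(\widehat\bx[T])/\gamma$. Since $\widehat\bx[T]\in\mathbf X$, we have $\gamma\|\mu\|\le M$. In the notation of the preceding proof,
\[
\mu^\top\big(\br(\bx[t+1])-\bg-\gamma\bz\big)=\sum_i\gamma_i\,\mu^\top(\lambda_i-\bz)\le M\Delta_t .
\]
Add this to (\ref{key}) and use $2\bz^\top(\bz-\mu)\ge\|\bz-\mu\|^2-\|\mu\|^2$. For the convex function $H(\bx)=F(\bx)+\mu^\top\br(\bx)-\frac\gamma2\|\mu\|^2$, we obtain
\[
H(\bx[t+1])-F(\bx^*)+(\bz-\mu)^\top\bg+\frac\gamma2\|\bz-\mu\|^2\le3M\Delta_t .
\]
Identity (\ref{pot}) remains true when $\av[t]$ and $\bz$ are replaced by $\av[t]-\mu$ and $\bz-\mu$, and now $m/q\le\gamma/2$. The same summation, with $3M\Delta_t$ in place of $2M\Delta_t$, gives $H(\widehat\bx[T])-F(\bx^*)\le\frac32E_T$. This is (\ref{pen}).

Let $y=\|\br(\widehat\bx[T])\|$. A Lagrange multiplier gives $F(\widehat\bx[T])-F(\bx^*)\ge-\|\lambda^*\|y$. Hence $y^2-2\gamma\|\lambda^*\|y\le3\gamma E_T$, and so $y\le2\gamma\|\lambda^*\|+\sqrt{3\gamma E_T}$. \qed

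\section{An exact example}\label{s5}

Take two agents on the complete graph, so that every entry of $W[t]$ is $1/2$. For a fixed $\sigma>0$ and $i=1,2$, let
\[
f_i(x)=\frac{x^2}{2},\quad \mathbf X_i=[-2,2],\quad A_i=\mathbf b_i=1,\quad \gamma_i=\sigma,\quad q=\frac4\sigma,\quad \theta_i[0]=-\frac1{1+\sigma}.
\]
All hypotheses of \cite{GWL} hold, with $q\gamma/m=4$. The solution is $\bx^*=(1,1)$, with $F(\bx^*)=1$ and $\lambda^*=-1$.

At $\lambda_i=-1/(1+\sigma)$ the local minimizer is $\bx_i=1/(1+\sigma)$, and then $\bg_i=0$. The iterates are therefore constant, and for every $T\ge2$,
\[
F(\widehat\bx[T])=\frac1{(1+\sigma)^2}<F(\bx^*),
\qquad
\|\br(\widehat\bx[T])\|=\frac{2\sigma}{1+\sigma}=\frac{\gamma\|\lambda^*\|}{1+\sigma}.
\]
This contradicts the bound $\|\br(\widehat\bx[T])\|^2=O(\ln T/T)$ of \cite[Theorem 3]{GWL}. The proof given there discards the term $F(\bx[t+1])-F(\bx^*)$, which can be negative.

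The example also shows that $F(\widehat\bx[T])$ need not converge to $F(\bx^*)$, contrary to the comment following \cite[Theorem 2]{GWL}. The inequality in that theorem is unaffected. Letting $\sigma\to0$ shows that the term $2\gamma\|\lambda^*\|$ in Theorem \ref{th3} is sharp up to a factor of two.

\section{Conclusion}\label{s6}

The objective bound of Gu, Wu and Li follows from three identities and the contraction of stochastic matrices. It holds for all convex costs, for $q\gamma/m\ge1$, and with order $1/T$. With a fixed regularizer the algorithm is in general only approximately feasible: when a Lagrange multiplier $\lambda^*$ exists, the limiting violation is at most $2\gamma\|\lambda^*\|$.

\end{document}
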